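# How stale can a hypermodel be? A cube-root law for randomized value functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized value functions are usually analyzed as if each episode were absorbed before the next begins. At scale, many actors run in parallel on old data. We determine what this costs. In a $d$-dimensional linear MDP with horizon $H$, consider a variant of HyperFQI with one polylogarithmic-dimensional index shared by all states. If its data are up to $B$ episodes old, its worst-case regret over $K$ episodes is $\tilde O(H^{7/2}d^{3/2}\sqrt K+BH^2d^{1/3})$. Moreover, $\tilde O(Hd^{1/3})$ data refreshes on a fixed schedule suffice for $\sqrt K$ regret. Earlier bounds on both the cost of lag and the number of refreshes are at least linear in $d$.

No agent that perturbs Bellman backups locally can improve the exponent $1/3$, and local agents that bootstrap from optimistic or index-averaged values pay $\tilde\Omega(Bd)$. The same cube-root law, with matching bounds, holds for unmodified linear Thompson sampling.

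## 1. Introduction

Thompson sampling explores by acting greedily on a random plausible model. Randomized least-squares value iteration (RLSVI) carries this idea to value functions (Osband et al., 2019; Zanette et al., 2020). Li, Xu and Luo (2023) proposed HyperFQI to make it scalable. There, a hypermodel turns a low-dimensional random index into a value function and is updated as transitions arrive. They bound its Bayesian regret in tabular MDPs, with a separate index at each state and fully current data (see also Li et al., 2024).

Large systems do not have current data. Randomization is widely believed to help, because actors sharing an old posterior still try different things (Chapelle and Li, 2011; Dimakopoulou and Van Roy, 2018). A hypermodel seems well suited to this role. A frozen ensemble with $M$ members offers $M$ behaviors, whereas a frozen hypermodel of that size offers a continuum.

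The worst-case theory does not show this benefit.

- For batches of size $B$, the general bounds of Chan et al. (2021) add a term of order $dB$ for both linear Thompson sampling and LinUCB.
- In linear MDPs, the delay term for posterior sampling is of order $d^2H^2$ times the mean delay (Kuang et al., 2023).
- Optimistic methods use $O(dH\log K)$ updates (Gao et al., 2021; Wang et al., 2021), which gives a delay coefficient of order $dH^2$ (Yang et al., 2023).

These analyses allow every wasted batch to teach the agent only one new direction. We ask how many batches a randomized agent really wastes, and whether a small index retains the diversity of full Gaussian sampling.

### 1.1 Contributions

- **Upper bound.** In linear MDPs, a hypermodel with a polylogarithmic index wastes only $\tilde O(Hd^{1/3})$ batches (Theorem 4.4). It uses neither experimental design nor action elimination.
- **Lower bound.** The factor $d^{1/3}$ is necessary for a class that contains our algorithm and tabular HyperFQI. Averaging the index out of the bootstrapped target raises the cost to nearly $d$ (Theorem 4.7). Randomized value functions therefore have a polynomial worst-case advantage over count-based optimism in this setting.
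- **Linear Thompson sampling.** For arbitrary action sets, the unmodified algorithm needs $\tilde\Theta(d^{1/3})$ posterior updates for $\sqrt K$ regret (Theorem 4.9).

The main tool is an inequality for convex functions under shrinking Gaussian noise (Lemma 4.2).

## 2. Preliminary

### 2.1 Reinforcement learning with stale data

The MDP has finite state and action sets $\mathcal S,\mathcal A$, horizon $H$ and initial distribution $\nu$. Write $x=(s,a)$. Rewards lie in $[0,1]$ and have mean $r_h(x)$. The MDP is linear (Jin et al., 2020): there are known features with $\|\phi(x)\|\le1$ such that

$$r_h(x)=\phi(x)^\top\theta_h,\qquad P_h(s'\mid x)=\phi(x)^\top\psi_h(s').$$

We assume $\|\theta_h\|\le\sqrt d$ and $\|\sum_{s'}\psi_h(s')V(s')\|\le\sqrt d\,\|V\|_\infty$ for all $V$. Put $w_h(V)=\theta_h+\sum_{s'}\psi_h(s')V(s')$, so that $r_h+P_hV=\phi^\top w_h(V)$.

Let $v^\pi$ be the expected return of $\pi$, let $v^*=\max_\pi v^\pi$, and let $\mathrm{gap}(\pi)=v^*-v^\pi$. For a fixed MDP,

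$$\mathrm{Regret}(K)=\mathbb E\sum_{k=1}^K\mathrm{gap}(\pi_k).$$

A *schedule* is a deterministic nondecreasing sequence $\tau(k)\in\{0,\dots,k-1\}$. Episode $k$ may use only the first $\tau(k)$ episodes. Each distinct value of $\tau$ counts as one *refresh*. We consider two kinds of schedule.

- **Lag $B$:** $k-\tau(k)\le B$ for all $k$. This covers delayed feedback and $B$ parallel actors.
- **Geometric with rate $R$:** $t_0=0$, $t_{i+1}=\lfloor(1+1/R)t_i\rfloor+1$, and $\tau(k)$ is the largest $t_i<k$. This makes $O(R\log K)$ refreshes.

The notation $\tilde O$ hides powers of $\log(|\mathcal S||\mathcal A|dHK)$.

### 2.2 Hypermodel

A linear hypermodel predicts $\phi(x)^\top(w+A\xi)$, where $A\in\mathbb R^{d\times M}$. We draw the index $\xi$ uniformly from the unit sphere $\mathbb S^{M-1}$. The perturbed loss of HyperFQI separates into two ridge regressions, one on Bellman targets and one on random vectors. With $t$ episodes of data and next-step value $V$, their solutions are

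$$\hat w_{t,h}(V)=\Lambda_{t,h}^{-1}\sum_{i\le t}\phi_{i,h}\big(R_{i,h}+V(s_{i,h+1})\big),\qquad A=\sigma\Lambda_{t,h}^{-1}\Big(Z_0+\sum_{i\le t}\phi_{i,h}z_i^\top\Big).\tag{1}$$

Here $\Lambda_{t,h}=I+\sum_{i\le t}\phi_{i,h}\phi_{i,h}^\top$, and $Z_0,z_i$ have independent standard Gaussian entries. We redraw them at each refresh. Given the data, the columns of $A$ are then independent $N(0,\sigma^2\Lambda_{t,h}^{-1})$ vectors.

## 3. Algorithm

For a large absolute constant $c_0$, set

$$L=\lceil c_0\log(2|\mathcal S||\mathcal A|dHK)\rceil,\quad M=L^3,\quad \sigma=dH^{3/2}L^5,\quad \mu_h=3L^2(H-h)+1.$$

As in optimistic index sampling (Li, Xu and Luo, 2023, Appendix A.1.2; Ishfaq et al., 2021), we maximize over several heads. A prediction $y$ with standard deviation $b$ is shrunk toward the prior value $\mu_h$:

$$\mathsf T_h(y;b)=\rho y+(1-\rho)\mu_h+L\log(1/\rho),\qquad \rho=1/\max\{1,b\}.$$

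This leaves $y$ unchanged when $b\le1$.

**Algorithm 1: Lazy HyperFQI.** For each episode $k$, with $t=\tau(k)$:

1. If $t$ is a new value of $\tau$, fit independent matrices $A_{h,j}$ by (1), for $h\le H$ and $j\le L$.
2. Draw one index $\xi\in\mathbb S^{M-1}$ and set $V_{H+1}=0$.
3. For $h=H,\dots,1$, set $V_h(s)=\max_aQ_h(s,a)$, where
$$Q_h(x)=\mathsf T_h\Big(\max_{j\le L}\phi(x)^\top\big(\hat w_{t,h}(V_{h+1})+A_{h,j}\xi\big);\ \sigma\|\phi(x)\|_{\Lambda_{t,h}^{-1}}\Big).$$
4. Act greedily on $Q$, with a fixed rule for ties.

Values are evaluated only at observed states, so the running time is polynomial in $d,H,K,|\mathcal A|,L$. The same index serves every state, in both acting and bootstrapping.

## 4. Analysis

### 4.1 Why does a frozen sampler keep exploring?

**Example 4.1.** Split $\mathbb R^d$ into $m$ orthogonal blocks of dimension $n$. Let the actions be a union of balls, one per block, with radii $1-j/(2m)$. The sampled value of an untried ball fluctuates by a relative amount $n^{-1/2}$. If $n\gg m^2$, all actors rank the untried balls in the same order, so a batch opens at most one of them. Since $d=mn$, about $d^{1/3}$ batches can be wasted.

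Informally, nothing is worse than this example. A wasted batch that resolves $n$ directions lowers the expected excess of the sampled optimum by a fraction of order $n^{-1/2}$. If $m$ such batches share $d$ directions, the excess falls by a factor $\exp(-m^{3/2}/\sqrt d)$. The next lemma makes the first claim precise.

**Lemma 4.2 (Shrinking Gaussian noise).** *Let $F:\mathbb R^n\to\mathbb R$ be convex and $\lambda$-Lipschitz. Let $0\prec C'\preceq C$, $\eta\sim N(0,C)$ and $\eta'\sim N(0,C')$. Put $\kappa=\log\det C-\log\det C'$ and $\Delta=\mathbb EF(\eta)-\mathbb EF(\eta')$. Then $\Delta\ge0$, and for every $q\ge1$,*

$$\mathbb E\langle\nabla F(\eta),\eta\rangle\le\mathbb E\langle\nabla F(\eta),C'C^{-1}\eta\rangle+18q\sqrt{1+\kappa}\,\Delta+2^{1-q}\lambda\sqrt{n\|C\|}.$$

We apply it with $C$ stale and $C'$ current. The left side controls regret. The first term on the right is what an up-to-date agent would pay. The square root in the second term produces the exponent $1/3$.

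A second lemma shows that a small index does not miss events of noticeable Gaussian measure.

**Lemma 4.3 (Index sampling).** *Let $\psi:\mathbb R^n\to[0,1]$ have mean $p$ under $N(0,I)$. Let $Z$ be an $n\times L^3$ standard Gaussian matrix, and let $Y=\mathbb E_\xi\psi(Z\xi)$ for $\xi$ uniform on the unit sphere. Then $\mathbb P(p>2Y+e^{-L})\le e^{-L/120}$.*

The proofs are in Appendices D and E.

### 4.2 Regret bound

**Theorem 4.4.** *In every linear MDP, Algorithm 1 satisfies the following.*

*(i) Under any schedule with lag $B$,*
$$\mathrm{Regret}(K)=\tilde O\big(H^{7/2}d^{3/2}\sqrt K+BH^2d^{1/3}\big).$$

*(ii) There is $R_0=\tilde O(Hd^{1/3})$ such that the geometric schedule with any rate $R\ge R_0$ gives*
$$\mathrm{Regret}(K)=\tilde O\Big(H^{7/2}d^{3/2}\sqrt K\,\big(1+H^{3/2}\sqrt d/R\big)\Big).$$
*In particular, $\tilde O(Hd^{1/3})$ refreshes suffice for regret $\tilde O(H^4d^{5/3}\sqrt K)$.*

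**Remark 4.5.** The $\sqrt K$ term is not minimax, and we make no claim that the powers of $H$ are tight. The agent still stores $\Lambda_{t,h}$ and plans once per episode. It saves on synchronizing data and fitting perturbations. The proof is in Appendix B.

### 4.3 Lower bound

Consider layered tabular MDPs with two actions, played in batches of $B$ episodes. The *record* of a state consists of the available transitions out of it and any perturbations stored there.

**Definition 4.6.** An agent is *$(G,\Sigma)$-local* if, in each episode, it computes $Q(s,a)$ and $V(s)$ backward in time, acts greedily on $Q$, and meets two conditions.

1. $Q(s,\cdot)$ and $V(s)$ are fixed functions of the record of $s$, the values $V(s')$ of its recorded successors, and a seed for $s$. In each episode after the first batch, the seeds have a fixed product law across states and are independent of the available records.
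2. With probability at least $0.9$, all of the following hold throughout the run.
   - $|V(s)|\le G$ at every state.
   - If both actions at $s$ have at least $N\ge\Sigma^2$ visits, then $|Q(s,a)-\hat y(s,a)|$ and $|V(s)-\max_a\hat y(s,a)|$ are at most $\Sigma/\sqrt N$. Here $\hat y$ is the empirical mean of reward plus $V(s')$.
   - Each action sequence of length $i\le\frac12\log_2B$ opens at least $2^{-i}B/4$ episodes of the first batch.

The agent is *averaging* if $V$ does not depend on the seeds.

**Theorem 4.7.** *There is an absolute constant $c$ with the following property. Let $m=2^p\ge2$, $B\ge cm^5(n+\Sigma^2)$ and $H=p+1+\lceil\log_2(100B)\rceil$. Suppose an agent is $(G,\Sigma)$-local for $mB$ episodes on MDPs of horizon $H$ with at most $2mn$ states per layer. Suppose also that either*

*(i) $n\ge cG^2m^2\log B$, or*

*(ii) the agent is averaging and $n=1$.*

*Then on one such MDP, $\mathrm{Regret}(mB)\ge\frac B4\lfloor m/(2p+88)\rfloor$.*

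**Remark 4.8.** One-hot features give $d=4mn$. Take $B$ to be a large fixed power of $d$, so that $H=O(\log d)$ and the $\sqrt K$ term of Theorem 4.4 is of lower order.

Algorithm 1 and tabular HyperFQI are local with polylogarithmic $G$ (Appendix C.2). They therefore pay $\tilde\Omega(Bd^{1/3})$, which matches Theorem 4.4(i).

Averaging agents pay $\tilde\Omega(Bd)$. Optimistic value iteration with count bonuses and random tie-breaking is one example. Another is tabular HyperFQI with target $\mathbb E_\xi\max_af(s',a,\xi)$. This is the target that results from redrawing the target index in every minibatch, as the deep implementation does, and minimizing the expected loss exactly.

Finally, an ensemble that draws one of $M$ members per episode plays at most $M$ deterministic policies per refresh. It needs $\Omega(d/M)$ refreshes to find a hidden reward in a deterministic tree with $\Theta(d)$ leaves.

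### 4.4 Linear Thompson sampling

In each round, a compact subset of the unit ball in $\mathbb R^d$ is drawn i.i.d. as the action set. Action $x$ returns $x^\top\theta^*$ plus conditionally $1$-sub-Gaussian noise, where $\|\theta^*\|\le1$. Linear Thompson sampling (Agrawal and Goyal, 2013) is greedy for $\hat\theta_{\tau(k)}+\sigma\Lambda_{\tau(k)}^{-1/2}g_k$. Here $\hat\theta_t$ is the ridge estimate and $g_k\sim N(0,I)$. Below, $\tilde O$ hides only powers of $\log(dK)$.

**Theorem 4.9.** *Let $L=\lceil c_0\log(2dK)\rceil$ and $\sigma=6L\sqrt d$.*

*(i) With lag $B$, the regret is $\tilde O(d^{3/2}\sqrt K+Bd^{1/3})$.*

*(ii) For some $R_0=\tilde O(d^{1/3})$ and every geometric rate $R\ge R_0$, the regret is $\tilde O(d^{3/2}\sqrt K(1+\sqrt d/R))$.*

*(iii) Let $m=\lfloor(d/(600\log(4dK)))^{1/3}\rfloor\ge2$. There is an instance with a fixed action set on which, for every $\sigma>0$, every schedule with fewer than $m$ refreshes has regret at least $K/4$.*

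## References

Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

M. Abeille, A. Lazaric. Linear Thompson sampling revisited. AISTATS, 2017.

J. Abernethy, C. Lee, A. Sinha, A. Tewari. Online linear optimization via smoothing. COLT, 2014.

S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.

A. Cassel, A. Rosenberg. Warm-up free policy optimization. NeurIPS, 2024.

J. Chan et al. Parallelizing contextual bandits. arXiv:2105.10590, 2021.

O. Chapelle, L. Li. An empirical evaluation of Thompson sampling. NeurIPS, 2011.

M. Dimakopoulou, B. Van Roy. Coordinated exploration in concurrent reinforcement learning. ICML, 2018.

M. Gao, T. Xie, S. Du, L. Yang. A provably efficient algorithm for linear Markov decision process with low switching cost. Preprint, 2021.

H. Ishfaq et al. Randomized exploration for reinforcement learning with general value function approximation. ICML, 2021.

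C. Jin, Z. Yang, Z. Wang, M. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

A. Karbasi, V. Mirrokni, M. Shadravan. Parallelizing Thompson sampling. arXiv:2106.01420, 2021.

R. Karp, E. Upfal, A. Wigderson. The complexity of parallel search. JCSS, 1988.

B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.

N. Kuang et al. Posterior sampling with delayed feedback for reinforcement learning with linear function approximation. NeurIPS, 2023.

Y. Li, J. Xu, Z.-Q. Luo. Efficient and scalable reinforcement learning via hypermodel. NeurIPS Workshop on Adaptive Experimental Design and Active Learning in the Real World, 2023.

Y. Li, J. Xu, L. Han, Z.-Q. Luo. Q-Star meets scalable posterior sampling. arXiv:2402.10228, 2024.

E. Nelson. The free Markoff field. Journal of Functional Analysis, 1973.

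A. Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 1994.

I. Osband, B. Van Roy, D. Russo, Z. Wen. Deep exploration via randomized value functions. JMLR, 2019.

D. Qiao, Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. arXiv:2210.00701, 2022.

R. Raz. Exponential separation of quantum and classical communication complexity. STOC, 1999.

T. Wang, D. Zhou, Q. Gu. Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. NeurIPS, 2021.

Y. Yang et al. A reduction-based framework for sequential decision making with delayed feedback. NeurIPS, 2023.

A. Zanette et al. Frequentist regret bounds for randomized least-squares value iteration. AISTATS, 2020.

Z. Zhang, Y. Jiang, Y. Zhou, X. Ji. Near-optimal regret bounds for multi-batch reinforcement learning. arXiv:2210.08238, 2022.

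## Appendix A. Difference compared to prior works

**Designed exploration.** Elimination with an explicit design needs only $O(H+\log\log K)$ batches in tabular MDPs (Zhang et al., 2022). Such methods are not local, so Theorem 4.7 does not apply to them. For linear MDPs, Qiao and Wang (2022) use $H$ deployments for reward-free exploration and leave low-adaptivity regret minimization open. Karbasi et al. (2021) batch Thompson sampling on a data-dependent schedule, whereas our schedules are fixed in advance.

**Borrowed ideas.** Gaussian smoothing of a maximum is used as a potential by Abernethy et al. (2014). The convex view of Thompson sampling is due to Abeille and Lazaric (2017). Optimistic default values come from Zanette et al. (2020), and the shrinking of uncertain predictions resembles Cassel and Rosenberg (2024). The covering argument follows Jin et al. (2020).

Cube-root barriers caused by concentration appear in parallel search and optimization (Karp et al., 1988; Nemirovski, 1994), and our hard instances follow that pattern. Lemma 4.3 is a Gaussian relative of the subspace sampling theorems of Raz (1999) and Klartag and Regev (2011).

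## Appendix B. Regret bound

Write $\mathsf{negl}$ for a quantity bounded by $e^{-cL}$ times a polynomial in $|\mathcal S|,|\mathcal A|,d,H,K,L$, where neither $c>0$ nor the polynomial depends on $c_0$. For $c_0$ large, every such term below is at most $K^{-2}$. Put $G=3HL^2$.

### B.1 An ideal sampler

Fix matrices $\Lambda=(\Lambda_h)$ with $I\preceq\Lambda_h\preceq(1+K)I$. Let $b_h(x)=\sigma\|\phi(x)\|_{\Lambda_h^{-1}}$ and $\rho_h=1/\max\{1,b_h\}$. Note that $\log(1/\rho_h)\le\log\sigma\le L$.

For $\eta=(\eta_{h,j})\in\mathbb R^{dHL}$, let $e_h(x)=\max_j\phi(x)^\top\eta_{h,j}$. Using the *true* model, define $V_{H+1}=0$ and

$$Q_h=\mathsf T_h(r_h+P_hV_{h+1}+e_h;\,b_h),\qquad V_h(s)=\max_aQ_h(s,a).\tag{2}$$

Let $\pi^\eta$ be the greedy policy, and let $F_\Lambda(\eta)=\mathbb E_\nu V_1-v^*$. Along a trajectory, put $\omega_0=1$ and $\omega_h=\prod_{i\le h}\rho_i(x_i)$. Unrolling (2) gives

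$$F_\Lambda(\eta)+v^*=\max_{\pi,J}\ \mathbb E_\pi\sum_h\Big[\omega_h\big(r_h+\phi_h^\top\eta_{h,J_h}\big)+\omega_{h-1}\big((1-\rho_h)\mu_h+L\log\tfrac1{\rho_h}\big)\Big],\tag{3}$$

where $J$ selects a head for each $(h,x)$. Thus $F_\Lambda$ is convex and $\sqrt H$-Lipschitz. At points of differentiability, with $J$ the maximizing heads,

$$\langle\nabla F_\Lambda(\eta),v\rangle=\mathbb E_{\pi^\eta}\sum_h\omega_h\,\phi_h^\top v_{h,J_h}.\tag{4}$$

Under the law $\mathbb P_\Lambda$, let the $\eta_{h,j}\sim N(0,\sigma^2\Lambda_h^{-1})$ be independent. Let $\mathcal G_\Lambda$ be the event that $b_h\le e_h\le Lb_h$ everywhere and that $\|\eta_{h,j}\|\le\sigma L\sqrt d$ for all $h,j$.

The maximum of $L$ independent standard Gaussians is below $1$ with probability at most $e^{-L/6}$. Together with Gaussian tail bounds and a union bound, this gives $\mathbb P_\Lambda(\mathcal G_\Lambda^c)=\mathsf{negl}$. All integrands below have polynomially bounded second moments, so by Cauchy–Schwarz, events of negligible probability contribute $\mathsf{negl}$.

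**Lemma B.1.** *(a) On $\mathcal G_\Lambda$ we have $V_h^*\le V_h\le3L^2(H-h+1)$ and, almost everywhere,*
$$F_\Lambda(\eta)+\mathrm{gap}(\pi^\eta)\le G\langle\nabla F_\Lambda(\eta),\eta\rangle.$$
*(b) If $\Lambda\preceq\Lambda'$ in every layer and $\eta\in\mathcal G_{\Lambda'}$, then $F_{\Lambda'}(\eta)\le F_\Lambda(\eta)$.*

*Proof.* (a) Use backward induction. The hypothesis gives $Q_h^*\le r_h+P_hV_{h+1}\le\mu_h$. Since $0\le\rho_he_h\le L$, we obtain $Q_h^*\le Q_h\le\mu_h+L+L^2$, which proves the value bounds.

Rewards are nonnegative and $\omega_h\le1$. Subtracting $v^{\pi^\eta}$ from (3) therefore gives

$$F_\Lambda+\mathrm{gap}(\pi^\eta)\le\mathbb E_{\pi^\eta}\sum_h\omega_{h-1}\big[\rho_he_h+(1-\rho_h)\mu_h+L\log(1/\rho_h)\big].$$

If $b_h\le1$, the bracket equals $\rho_he_h$. Otherwise $\rho_he_h\ge1$, and the other two terms sum to at most $G-1$. In both cases the bracket is at most $G\rho_he_h$. Now apply (4).

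(b) Let primes denote quantities for $\Lambda'$, so that $\rho_h\le\rho_h'$. By (a), $y=r_h+P_hV'_{h+1}\le\mu_h$. Also $e_h\le Lb_h'\le L/\rho_h'$. Hence

$$z\mapsto z(y+e_h)+(1-z)\mu_h+L\log(1/z)$$

is nonincreasing on $(0,\rho_h']$. Its value at $\rho_h'$ is $Q_h'$. If $V'_{h+1}\le V_{h+1}$, its value at $\rho_h$ is at most $Q_h$. Induction completes the proof. ∎

Define the potential $\Phi(\Lambda)=\mathbb E_{\mathbb P_\Lambda}F_\Lambda$.

**Lemma B.2.** *Let $\Lambda\preceq\Lambda'$, $\kappa=L\sum_h\log(\det\Lambda_h'/\det\Lambda_h)$ and $W'(\pi)=\mathbb E_\pi\sum_hb_h'(x_h)$. Up to negligible errors, $0\le\Phi(\Lambda')\le\Phi(\Lambda)\le G$. Moreover,*

$$\Phi(\Lambda)+\mathbb E_{\mathbb P_\Lambda}\mathrm{gap}(\pi^\eta)\le GL\,\mathbb E_{\mathbb P_\Lambda}W'(\pi^\eta)+18GL\sqrt{1+\kappa}\,\big(\Phi(\Lambda)-\Phi(\Lambda')\big)+\mathsf{negl}.$$

*Proof.* The bounds $0$ and $G$ follow from Lemma B.1(a). Apply Lemma 4.2 to $F_\Lambda$, with $q=L$ and with $C,C'$ the covariances of $\mathbb P_\Lambda,\mathbb P_{\Lambda'}$. By Lemma B.1(b),

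$$0\le\Delta\le\Phi(\Lambda)-\Phi(\Lambda')+\mathsf{negl}.$$

The vector $\eta^\circ=C'C^{-1}\eta$ has covariance $C'C^{-1}C'\preceq C'$. Outside an event of negligible probability, $|\phi(x)^\top\eta^\circ_{h,j}|\le Lb_h'(x)$ for all $h,j,x$. Then (4) gives $\langle\nabla F_\Lambda,\eta^\circ\rangle\le LW'(\pi^\eta)$. Combining these bounds with Lemma B.1(a) proves the claim. ∎

### B.2 From the ideal sampler to the algorithm

Let $\mathcal V_{H+1}=\{0\}$. For $h\le H$, let $\mathcal V_h$ contain the $[0,G]$-valued functions

$$s\mapsto\max_a\mathsf T_h\big(\max_j\phi(s,a)^\top v_j;\ \sigma\|\phi(s,a)\|_\Gamma\big),\qquad\|v_j\|\le2\sigma L\sqrt d,\quad0\preceq\Gamma\preceq I.$$

On $\mathcal G_\Lambda$, the value $V_h$ in (2) lies in $\mathcal V_h$, with $v_j=w_h(V_{h+1})+\eta_{h,j}$.

**Lemma B.3.** *With probability at least $1-e^{-L}$, for all $t,h$ and $V\in\mathcal V_{h+1}$,*
$$\|\hat w_{t,h}(V)-w_h(V)\|_{\Lambda_{t,h}}\le4GdL.$$

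*Proof.* We use Theorem 1 of Abbasi-Yadkori et al. (2011). For predictable $\phi_i$ and conditionally $G$-sub-Gaussian $\varepsilon_i$, with probability $1-\delta$ and for all $t$,

$$\Big\|\sum_{i\le t}\phi_i\varepsilon_i\Big\|_{\Lambda_t^{-1}}^2\le G^2\big(\log\det\Lambda_t+2\log(1/\delta)\big).$$

The map $\mathsf T_h$ is $1$-Lipschitz in $y$ and $(|y|+\mu_h+L)$-Lipschitz in $b$. Also $|\|\phi\|_\Gamma-\|\phi\|_{\Gamma'}|\le\|\Gamma-\Gamma'\|^{1/2}$. Discretizing the $dL+d^2$ parameters at inverse-polynomial precision gives a sup-norm $(1/K)$-net inside $\mathcal V_{h+1}$, of size at most $e^{2d^2L^2}$.

Apply the bound to the Bellman noise of every net point in every layer. Each resulting norm is at most $3GdL$. Passing from the net to the whole class adds at most $2$. The ridge bias adds at most $\|w_h(V)\|\le(1+G)\sqrt d$. ∎

**Lemma B.4 (Change of measure).** *Under $\mathbb P$, let $g_1,\dots,g_H$ be independent standard Gaussian vectors. Under $\mathbb Q$, let $g_h$ given $g_{h+1},\dots,g_H$ be $N(a_h,I)$, where $a_h$ is a function of those later vectors. Suppose $\|a_h\|^2\le1/(8LH)$ for all $h$ on an event $\mathcal G$. Put $\epsilon=\mathbb P(\mathcal G^c)+2e^{-L}$. Then for every $[0,1]$-valued $\psi$,*

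$$\mathbb E_{\mathbb Q}\psi\le2\mathbb E_{\mathbb P}\psi+2\sqrt\epsilon,\qquad\mathbb E_{\mathbb P}\psi\le2\mathbb E_{\mathbb Q}\psi+\epsilon.$$

*Proof.* Replace $a_h$ by zero whenever it violates the bound. Call the result $\bar a_h$ and the corresponding law $\bar{\mathbb Q}$. Its density with respect to $\mathbb P$ is $\exp(X-\frac12\sum_h\|\bar a_h\|^2)$, where $X=\sum_h\langle\bar a_h,g_h\rangle$. On $\mathcal G$ this equals the density of $\mathbb Q$.

Under $\mathbb P$, the sum $X$ is sub-Gaussian with variance proxy $1/(8L)$. So $\mathcal G'=\mathcal G\cap\{|X|\le1/2\}$ has probability at least $1-\epsilon$, and the density lies in $[1/2,2]$ there. The density has second moment at most $e^{1/(8L)}$. By Cauchy–Schwarz, $\mathbb Q(\mathcal G'^c)=\bar{\mathbb Q}(\mathcal G'^c)\le2\sqrt\epsilon$. Split each expectation over $\mathcal G'$ and its complement. ∎

Condition on the first $t=\tau(k)$ episodes. Averaged over the matrices and the index, the vectors $A_{h,j}\xi$ are independent $N(0,\sigma^2\Lambda_{t,h}^{-1})$. The values computed by Algorithm 1 solve (2) with $\Lambda=\Lambda_t$ and

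$$\eta_{h,j}=A_{h,j}\xi+\hat w_{t,h}(V_{h+1})-w_h(V_{h+1}).$$

Let $\mathbb Q_t$ be the law of this $\eta$. The shift in layer $h$ depends only on later layers. Suppose the bound of Lemma B.3 holds. Then on $\mathcal G_{\Lambda_t}$ the whitened shift has squared norm at most

$$L(4GdL/\sigma)^2=144/(HL^3)\le1/(8LH).$$

So Lemma B.4 compares $\mathbb Q_t$ with $\mathbb P_{\Lambda_t}$. Define

$$\bar r_k=\mathbb E_{\mathbb Q_{\tau(k)}}\mathrm{gap}(\pi^\eta),\qquad W_k=\mathbb E\Big[\sum_h\sigma\|\phi_{k,h}\|_{\Lambda_{k-1,h}^{-1}}\ \Big|\ \text{earlier episodes and current matrices}\Big].$$

Then $\mathrm{Regret}(K)=\mathbb E\sum_k\bar r_k$.

At each refresh, apply Lemma 4.3 to every occupancy probability $\mathbb P_\pi(x_h=x)$, viewed as a function of the whitened noise $Z\xi\in\mathbb R^{dHL}$. Take a union bound over refreshes, layers and pairs $x$. Outside an event of negligible probability, each occupancy under $\mathbb Q_t$ is at most twice the occupancy given the drawn matrices, plus $e^{-L}$.

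This comparison is pointwise in $x$. It therefore applies to $W'$ with $\Lambda'=\Lambda_{k-1}$, even though $\Lambda_{k-1}$ depends on those matrices. Combining it with Lemma B.4, we find that with probability $1-\mathsf{negl}$, for all $k$,

$$\bar r_k\le2\mathbb E_{\mathbb P_{\Lambda_{\tau(k)}}}\mathrm{gap}(\pi^\eta)+\mathsf{negl},\qquad\mathbb E_{\mathbb P_{\Lambda_{\tau(k)}}}W'(\pi^\eta)\le4W_k+\mathsf{negl}.\tag{5}$$

### B.3 Counting wasted batches

**Lemma B.5.** *Let $\Psi_0\ge\dots\ge\Psi_K>0$ and $0\le\kappa_0\le\dots\le\kappa_K\le\bar\kappa$. Suppose $\bar r_k\in[0,r_{\max}]$ and $u_k\ge0$ satisfy*

$$\Psi_{\tau(k)}+\bar r_k\le u_k+D\sqrt{1+\kappa_{k-1}-\kappa_{\tau(k)}}\,\big(\Psi_{\tau(k)}-\Psi_{k-1}\big).\tag{6}$$

*Let $\lambda\ge2D\log(\Psi_0/\Psi_K)$, $m=2\lambda+(2\lambda^2\bar\kappa)^{1/3}$ and $U=\sum_ku_k$.*

*(i) With lag $B$, we have $\sum_k\bar r_k\le2U+mBr_{\max}$.*

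*(ii) With geometric rate $R\ge2m$, we have $\sum_k\bar r_k\le U\big(1+4D\sqrt{1+\bar\kappa}\,(1+\log K)/R\big)$.*

*Proof.* Call $k$ *bad* if the second term on the right of (6) exceeds $u_k$, and *good* otherwise. A good $k$ satisfies $\Psi_{\tau(k)}+\bar r_k\le2u_k$. For a bad $k$, the interval $I_k=\{\tau(k)+1,\dots,k-1\}$ is nonempty, and

$$\log\frac{\Psi_{\tau(k)}}{\Psi_{k-1}}\ge1-\frac{\Psi_{k-1}}{\Psi_{\tau(k)}}\ge\frac1{2D\sqrt{1+\kappa_{k-1}-\kappa_{\tau(k)}}}.$$

Suppose $n$ bad intervals are pairwise disjoint. Summing over them and using Jensen's inequality gives $n/\sqrt{1+\bar\kappa/n}\le\lambda$. Hence $n^3\le\lambda^2(n+\bar\kappa)$, so $n\le m$.

Now repeatedly choose the smallest right endpoint among the bad intervals not yet hit. The intervals that supply these endpoints are disjoint. So at most $m$ points meet every bad interval.

(i) Each point lies in fewer than $B$ of the intervals $I_k$. Thus at most $mB$ episodes are bad.

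(ii) The schedule satisfies $k-1\le(1+1/R)\tau(k)$. If $i\in I_k$, then $i\le k-1\le(1+1/R)(i-1)$, so $i$ lies in at most $i/R$ intervals. Hence at most $mt/R\le t/2$ of the first $t$ episodes are bad.

Each good $k\le t$ has $\Psi_{t-1}\le\Psi_{\tau(k)}\le2u_k$. Averaging over them gives $\Psi_{t-1}\le4U/t$. Therefore

$$\sum_k(\Psi_{\tau(k)}-\Psi_{k-1})\le\sum_{i=1}^K\frac iR(\Psi_{i-1}-\Psi_i)\le\frac1R\sum_{t=1}^K\Psi_{t-1}\le\frac{4U(1+\log K)}R.$$

Summing (6) over $k$ finishes the proof. ∎

### B.4 Proof of Theorem 4.4

Put $\Psi_t=\Phi(\Lambda_t)+(K+2-t)K^{-2}$ and $\kappa_t=L\sum_h\log\det\Lambda_{t,h}$. By Lemma B.2, $\Psi_t$ is nonincreasing and lies in $[K^{-2},G+4]$.

On the event (5), Lemma B.2 gives (6) with

$$u_k=8GLW_k+8/K,\qquad D=36GL,\qquad\bar\kappa=LHd\log(1+K),\qquad r_{\max}=H.$$

Thus we may take $\lambda=\tilde O(H)$, which gives $m=\tilde O(Hd^{1/3})$.

The elliptical potential bound states that $\sum_k\|\phi_{k,h}\|^2_{\Lambda_{k-1,h}^{-1}}\le2d\log(1+K)$ (Abbasi-Yadkori et al., 2011). It gives $\mathbb E\sum_kW_k\le\sigma H\sqrt{2dK\log(1+K)}$, so $\mathbb EU=\tilde O(H^{7/2}d^{3/2}\sqrt K)$.

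Apply Lemma B.5, with $R_0=2m$, and take expectations. The failure event contributes $\mathsf{negl}$. ∎

### B.5 Proof of Theorem 4.9(i) and (ii)

Let $J(\theta)$ be the expected maximum of $x^\top\theta$ over the random action set, and let $F(\eta)=J(\theta^*+\eta)-J(\theta^*)$. This function is convex and $1$-Lipschitz. Its gradient is the mean greedy action, so almost everywhere

$$F(\eta)+\mathrm{gap}(\pi^\eta)=\langle\nabla F(\eta),\eta\rangle.$$

Let $\Phi(\Lambda)=\mathbb EF(\eta)$ for $\eta\sim N(0,\sigma^2\Lambda^{-1})$. By Jensen's inequality it is nonnegative and nonincreasing in $\Lambda$. It is at most $\sigma\sqrt d$.

Outside an event of negligible probability, $\eta^\circ=C'C^{-1}\eta$ satisfies $\|\eta^\circ\|_{\Lambda'}\le\sigma\sqrt{dL}$. Then $x^\top\eta^\circ\le\sqrt{dL}\,\sigma\|x\|_{\Lambda'^{-1}}$ for every $x$. So the inequality of Lemma B.2 holds with coefficients $\sqrt{dL}$ and $18L$ in place of $GL$ and $18GL$, and with $\kappa=\log(\det\Lambda'/\det\Lambda)$.

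The self-normalized bound gives $\|\hat\theta_t-\theta^*\|_{\Lambda_t}\le2\sqrt{dL}$ for all $t$, with probability $1-e^{-L}$. The whitened shift then has squared norm at most $1/(9L)$, so Lemma B.4 applies with $H=1$.

As in B.4, we obtain (6) with

$$u_k=4\sqrt{dL}\,W_k+8/K,\qquad D=36L,\qquad\bar\kappa=d\log(1+K),\qquad r_{\max}=2.$$

Thus $m=\tilde O(d^{1/3})$ and $\mathbb EU=\tilde O(d^{3/2}\sqrt K)$. Lemma B.5 gives both claims. ∎

## Appendix C. Lower bounds

### C.1 Proof of Theorem 4.7

**Construction.** The first $p$ actions descend a deterministic binary tree to one of $m$ leaves. At leaf $j$, either action pays $r_j$ and moves to a uniformly random one of $n$ locks belonging to that leaf.

Each lock is a chain of $\ell=\lceil\log_2(100B)\rceil$ states. A wrong action leads to a dead chain private to that lock. Draw the $r_j$ independently and uniformly from $[0,1/4]$, and draw one uniform combination for all locks. For now, all other rewards are zero.

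**First batch.** Its policies do not depend on the combination. So with probability at least $0.99$, no episode in it opens a lock.

On the event in condition 2, each leaf-action pair receives at least $B/(8m)$ visits. Given $N$ visits, its empirical law $\hat P$ over the locks satisfies $\mathbb E[\sum_i\hat P_i^2-1/n]\le1/N$. By Markov's inequality and a union bound, $\sum_i\hat P_i^2\le2/n$ for all $2m$ pairs, except with probability $16m^2n/B\le0.01$.

**Scores.** For a later episode $k$, compute the entrance value of each lock from the *first-batch* records and the seeds of episode $k$, and clip it to $[-G,G]$. Let $U_{j,a,k}$ be the average of these values under the first-batch law $\hat P(\cdot\mid j,a)$.

Given the first batch, the lock values are independent, and their laws do not depend on $k$. Let $v_{j,a}$ be the conditional mean of $U_{j,a,k}$. In case (ii), $U_{j,a,k}=v_{j,a}$. In case (i), Hoeffding's inequality gives

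$$\mathbb P\big(|U_{j,a,k}-v_{j,a}|>1/(4m)\big)\le2\exp\big(-n/(64G^2m^2)\big).$$

In either case, all these deviations are at most $1/(4m)$, except with probability $0.01$.

Define the score $y_j=r_j+\max_av_{j,a}$. The $v_{j,a}$ are independent of the leaf rewards. Given them and $r_j$, the other scores fall within $1/m$ of $y_j$ independently, each with probability at most $8/m$.

Put $s=p+44$. The chance that $s$ or more of them do so is at most $(8e/s)^s\le2^{-s}$. Hence, except with probability $2^{-44}$, at most $s$ scores lie within $1/m$ of any one score. All the events above hold together with probability at least $3/4$.

**Later batches.** At the start of a batch, call a leaf *untouched* if it has not been visited since the first batch. Let $\alpha=\Sigma\sqrt{8m/B}$, which is at most $1/(12pm)$. By locality and condition 2, every untouched leaf satisfies $|V(j)-y_j|\le\alpha+1/(4m)$.

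The root value is at least $\max_jV(j)-p\alpha$, and each greedy step in the tree loses at most $3\alpha$. So the chosen leaf has value at least $\max_jV(j)-4p\alpha$. If it is untouched, its score is within $6p\alpha+1/(2m)\le1/m$ of the best untouched score.

Each batch therefore visits at most $s$ untouched leaves. The $t=\lfloor m/(2s)\rfloor$ batches after the first visit at most $m/2$ leaves in total.

**The hidden reward.** Choose a leaf uniformly, and pay $1$ for opening any of its locks. The runs with and without this reward agree until it is collected. With probability at least $3/8$, it is not collected in the first batch and its leaf is avoided for the next $t$ batches. Each of those $tB$ episodes has gap at least $3/4$.

The regret averaged over the construction is thus at least $tB/4$, and some fixed instance attains this. ∎

### C.2 Verifying locality

**Algorithm 1.** With one-hot features, $\Lambda_{t,h}$ is diagonal and $\hat w(x)=\frac N{N+1}\hat y(x)$ after $N$ visits. Take as seeds the standardized coordinates of the vectors $A_{h,j}\xi$. In any one episode, they are independent standard Gaussians given the available data.

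Lemmas B.1, B.3 and B.4 give $|V|\le3HL^2$ throughout, with probability $1-\mathsf{negl}$. Shrinkage is inactive once $N\ge\Sigma^2$, and Gaussian tail bounds allow $\Sigma=2L\sigma$.

Without data, exact Gaussian noise makes every action sequence equally likely. Lemma 4.3 and a Chernoff bound then give the requirement on the first batch.

**Tabular HyperFQI.** With a Gaussian index $\xi(s)$ at each state and $M\ge2$,

$$Q(s,a)=\frac{\beta\mu_0+N\hat y(s,a)}{N+\beta}+m_{sa}^\top\xi(s).$$

Take $\mu_0=H$, $\sigma=\Theta(H)$ and constant $\beta$. Here $m_{sa}$ is a scaled sum of independent unit vectors, so Hoeffding's inequality for vectors gives $\|m_{sa}\|=\tilde O(H/\sqrt{N+\beta})$ for all $N\le K$. Hence $G,\Sigma=\tilde O(H^2)$.

Without data, the two vectors $m_{sa}$ at a state are almost surely distinct, so the actions are independent fair coins. The same estimates hold for the averaged target $V(s)=\mathbb E_\xi\max_aQ(s,a)$.

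### C.3 Proof of Theorem 4.9(iii)

Use Example 4.1 with $n=\lfloor d/m\rfloor\ge512m^2\log(4dK)$, and let $\theta^*$ be a unit vector in block $m$. Every action outside that block has gap $1/2$.

The design matrix is block diagonal. A block $j$ without data has sampled value $\sigma(1-\frac j{2m})\|g_k^{(j)}\|$, where $g_k^{(j)}$ is the part of $g_k$ in that block.

For $0<t<1$ we have $\mathbb P(|\chi_n^2/n-1|>t)\le2e^{-nt^2/8}$. So with probability at least $1/2$, every $\|g_k^{(j)}\|/\sqrt n$ is within $1/(8m)$ of $1$.

On this event, the first block without data beats all later blocks without data. By induction, actions after the $i$th refresh lie in blocks $1,\dots,i$. With fewer than $m$ refreshes, block $m$ is never played, so the regret is at least $K/4$. ∎

## Appendix D. Proof of the key Lemma 4.2

Put $f(g)=F(C^{1/2}g)$ and $P=I-C^{-1/2}C'C^{-1/2}$. Then $0\preceq P\preceq I$ and $\operatorname{tr}P\le-\log\det(I-P)=\kappa$. The function $f$ is convex and $\lambda'$-Lipschitz, where $\lambda'=\lambda\|C\|^{1/2}$. Jensen's inequality gives $\Delta\ge0$. For $g\sim N(0,I)$, the remaining claim reads

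$$\mathbb E\langle\nabla f(g),Pg\rangle\le18q\sqrt{1+\kappa}\,\Delta+2^{1-q}\lambda'\sqrt n.$$

By Gaussian mollification and dominated convergence, we may assume that $f$ is smooth with bounded Hessian.

For $|s|\le1/2$, let $\mathbb E_s$ denote expectation under $N(0,(I+sP)^{-1})$, and define

$$a(s)=\mathbb E_s\operatorname{tr}(P\nabla^2f).$$

The integrand is nonnegative by convexity. Gaussian integration by parts gives $a(s)=\mathbb E_s\langle\nabla f(g),P(I+sP)g\rangle$. Thus $a(0)$ is the quantity to be bounded, and $a(s)\le\lambda'\sqrt n$ for $s\le0$. Set $s_0=1/(2q\sqrt{1+\kappa})$.

**Step 1: heat flow.** For $0\le s\le1/2$,

$$-\frac d{ds}\mathbb E_sf=\frac12\mathbb E_s\operatorname{tr}\big(P(I+sP)^{-2}\nabla^2f\big)\ge\frac29a(s).$$

Since $(I+s_0P)^{-1}\succeq I-P$, Jensen's inequality gives $\mathbb E_{s_0}f\ge\mathbb EF(\eta')$. Hence

$$\int_0^{s_0}a(s)\,ds\le\frac92\Delta.\tag{7}$$

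**Step 2: $a$ decays slowly.** The likelihood ratio of $\mathbb E_s$ to $\mathbb E_0$ is

$$R_s=z(s)e^{-sg^\top Pg/2},\qquad z(s)=\det(I+sP)^{1/2}.$$

For $0\le s\le s_0$, we have $R_s^{-q}=z(s)^{-q}z(-qs)^{-1}R_{-qs}$. Let $p_i$ be the eigenvalues of $P$. Using $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$\log\big(z(s)^{-q}z(-qs)^{-1}\big)=-\frac12\sum_i\big[q\log(1+sp_i)+\log(1-qsp_i)\big]\le q^2s^2\kappa\le\frac14.$$

The first-order terms cancel, which is why $s_0$ can be of order $\kappa^{-1/2}$ rather than $\kappa^{-1}$.

Pointwise, $1\le2R_s+(2R_s)^{-q}$. Multiply by $\operatorname{tr}(P\nabla^2f)\ge0$ and apply $\mathbb E_0$ to get

$$a(0)\le2a(s)+2^{-q}e^{1/4}a(-qs)\le2a(s)+2^{1-q}\lambda'\sqrt n.$$

**Step 3: conclusion.** Average over $s\in[0,s_0]$ and use (7). This gives $a(0)\le9\Delta/s_0+2^{1-q}\lambda'\sqrt n$, as required. ∎

## Appendix E. Proof of Lemma 4.3

We may assume $p>e^{-L}$. Split $Z$ into $L$ blocks $Z_i$ of $L^2$ columns each. Let $Y_i(Z)=\mathbb E_\zeta\psi(Z_i\zeta)$, where $\zeta$ is uniform on $\mathbb S^{L^2-1}$. The $Y_i$ are independent and nonnegative, with mean $p$.

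**Step 1: second moment.** Given two independent directions $\zeta,\zeta'$, the vectors $Z_i\zeta$ and $Z_i\zeta'$ are standard Gaussians with correlation $t=\langle\zeta,\zeta'\rangle$. Gaussian hypercontractivity (Nelson, 1973) states that such a pair $g,g'$ satisfies $\mathbb E\,\psi(g)\psi(g')\le\|\psi\|_{1+|t|}^2$. Since $0\le\psi\le1$,

$$\|\psi\|_{1+|t|}^2\le p^{2/(1+|t|)}\le p^2e^{2L|t|}.$$

A coordinate of a uniform point on $\mathbb S^{L^2-1}$ is $(1/L)$-sub-Gaussian. Therefore $\mathbb EY_i^2\le2e^2p^2\le15p^2$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain

$$\mathbb Ee^{-\theta Y_i}\le\exp(-\theta p+15\theta^2p^2/2)\qquad(\theta\ge0).$$

**Step 2: averaging over rotations.** For a Haar-distributed orthogonal matrix $O$, we have $Y=\mathbb E_O\frac1L\sum_iY_i(ZO)$. Jensen's inequality and the rotation invariance of $Z$ give

$$\mathbb Ee^{-\theta LY}\le\exp\big(L(-\theta p+15\theta^2p^2/2)\big).$$

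Markov's inequality with $\theta=1/(30p)$ now yields $\mathbb P(Y\le p/2)\le e^{-L/120}$. ∎
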